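\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{note}{Note}
\numberwithin{equation}{section}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{\bf The Limits of Power of False Discovery Rate Control for Independent Multi-Way Classified Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much power a classification of $N$ hypotheses can provide, for independent one-sided tests of normal means with signals of order $\sqrt{\log N}$. Our tool is a data-adaptive weighted Benjamini--Hochberg (BH) procedure built from weights on \emph{sets} of hypotheses. It controls the false discovery rate (FDR) in finite samples under independence. Every multiple testing procedure is asymptotically matched in power, at all such mean vectors at once, by a random choice among these procedures. For a balanced hierarchy of any depth, one explicit polynomial-time procedure matches an oracle that knows the mean vector up to a relabelling of the groups. Both comparisons allow a vanishing increase of the signals, and give the competitor no credit when almost all its rejections are false. For equal signals and a slowly vanishing FDR level, we show that the attainable areas above the power curves are characterized, to first order, by a Kraft inequality. The least possible loss against the oracle is then determined by the number of signal patterns up to relabelling. We compute it for crossings of balanced hierarchies of bounded depth. With polynomially many groups and polynomially sparse signals, it vanishes only when there is no crossing.
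\end{abstract}

\section{Introduction}

Large collections of hypotheses usually come with a classification. Electrodes lie within brain regions and species within genera, while an imaging genetics study crosses a classification of voxels with one of genetic markers. Signals tend to gather in a few groups, so a procedure that knows the groups should be able to find weaker signals than the BH procedure \cite{BH} does.

Nandi and Sarkar \cite{NS} developed weighted BH procedures for hierarchical classifications, for simultaneous multi-way classifications, and for generalized classifications that combine the two and may have overlapping groups. They proved FDR control and showed gains in power by simulation. Their work raises three questions.
\begin{enumerate}
\item Can weighting extract everything that a structure has to offer?
\item Which weights make full use of a hierarchy, whatever the pattern of the signals?
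\item Can the same be achieved when classifications are crossed? If not, how much is lost?
\end{enumerate}

This article answers them for independent normal test statistics, asymptotically and in the senses made precise below. Weighting is enough, provided the weights are derived from weights on sets of hypotheses. For a balanced hierarchy, a single product formula is optimal at every signal pattern. For crossed classifications no procedure of any kind has this property, and the first-order loss has a closed form.

Section 2 reviews related work and fixes the setting. Section 3 presents the procedure and its optimality, first for arbitrary structures, then for hierarchical classification, and then for simultaneous and generalized classification. Section 4 gives two examples and Section 5 concludes. Proofs are in the Appendix.

\section{Existing research and our contributions}

\subsection{Group structures and optimality in multiple testing}

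The weighted BH procedure \cite{GRW} was adapted to groups in \cite{HZZ}. Weights or thresholds are learned from the data, with finite-sample FDR bounds, in \cite{IH,LF,LB,NS}. The p-filter \cite{pf} controls the FDR in several classifications at once. Known optimality results concern the best weights in a given class \cite{RW}, a fixed number of large groups \cite{Du}, or a two-groups mixture within each group \cite{CS}.

For unstructured sparse means, Abraham, Castillo and Roquain \cite{ACR} found the sharp limit over all procedures. With $s$ signals of size $\sqrt{2\log(N/s)}+b$, the minimax sum of the FDR and the expected fraction of missed signals tends to $1-\Phi(b)$. A constant change in signal size thus changes the optimal power. This is why we seek comparisons that are accurate up to a vanishing change.

\subsection{Our contribution}

The following statements are for independent normal statistics. In the first two, the signals are of order $\sqrt{\log N}$, and ``matches'' has the meaning given in the abstract.
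\begin{itemize}
\item \emph{A complete class} (Theorem \ref{t:complete}). A mixture of set-weighted BH procedures matches any given procedure, simultaneously over all numbers, locations and sizes of the signals.
\item \emph{Hierarchies} (Theorem \ref{t:hier}). For a balanced hierarchy, one procedure with no tuning parameter matches the oracle that knows the mean vector up to relabelling.
\item \emph{The price of a classification} (Theorems \ref{t:kraft} and \ref{t:price}). For equal signals and a slowly vanishing level, procedures correspond to codes for the signal set. Suppose $S$ balanced hierarchies of bounded depth, with $N^{a_1},\dots,N^{a_S}$ finest groups, are crossed, and there are $N^\tau$ signals. The least possible worst-case excess of the area above the power curve over that of the oracle tends to $\sum_t\min(\tau,a_t)-\tau$.
\end{itemize}
All three rest on a pair of finite-sample bounds, Theorem \ref{t:score}, that do not need normality.

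\subsection{Comparison with other recent work}

The closest results concern planted structures. Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} gave a Bayesian proof of the spread lemma. Lee, Pernice, Rajaraman and Zadik \cite{LPRZ} built on it to obtain variational formulas for the recoverable fraction of a known structure planted in Bernoulli noise. Theorem \ref{t:score} is a counterpart for p-values, and our proof of its part (b) adapts their planting argument. Those papers do not treat unknown and unequal signal strengths, adaptation to an unknown pattern, or error control when the assumed structure is wrong.

Several other ideas are borrowed. Our procedure can be read as e-BH \cite{WR} applied to compound e-values \cite{IWR}, formed with a p-to-e calibrator \cite{VW}. The oracle extends the permutation-invariant oracle of compound decision theory \cite{GR}. Code lengths of supports give error bounds for structured sparse estimation in \cite{HZM}. Integrating error over signal strength to obtain an entropy is the idea of \cite{GSV}, and passing from a Kraft inequality to minimax regret follows Shtarkov \cite{Sh}.

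\subsection{Preliminaries}

Let $P_1,\dots,P_N\in(0,1]$ be the p-values, let $A\subseteq[N]=\{1,\dots,N\}$ be the set of false nulls, or signals, and let $s=|A|$. A procedure is a rejection set $R\subseteq[N]$ determined by the p-values and possibly by independent randomization. Its FDR is $E[|R\setminus A|/\max(|R|,1)]$.

Given weights $W_i\in(0,\infty]$ and $\alpha\in(0,1)$, the weighted BH procedure finds the largest $k$ such that at least $k$ of the $W_iP_i$ are at most $\alpha k/N$, and rejects the corresponding hypotheses.

\begin{assump}\label{a1}
The null p-values are independent and uniform, and are independent of the non-null p-values.
\end{assump}

A procedure has \emph{level $\alpha$} if its FDR is at most $\alpha$ whenever Assumption \ref{a1} holds. Power is mostly studied in the following special case.

\begin{assump}\label{a2}
$P_i=1-\Phi(\theta_i+\varepsilon_i)$, where the $\varepsilon_i$ are independent $N(0,1)$, $\theta_i>0$ for $i\in A$, and $\theta_i=0$ otherwise.
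\end{assump}

Fix $3\le\mu\le\bar\mu$. Let $\Theta$ be the set of nonzero vectors whose nonzero entries lie in $[\mu,\bar\mu]$, and let $\Theta_s$ consist of those with $s$ signals. Put
\[
\Pow_\theta(R)=E_\theta\frac{|R\cap A|}{s},\qquad
\Pow^\circ_\theta(R)=E_\theta\left[\frac{|R\cap A|}{s}\,\one\{|R|\le\mu s\}\right].
\]
Competitors are measured by $\Pow^\circ$. This discards only outcomes whose false discovery proportion exceeds $1-1/\mu$, and so removes the gain from occasionally rejecting everything; compare the sparsity-preserving procedures of \cite{ACR}. The difference $\Pow-\Pow^\circ$ is at most $E|R|/(\mu s)$, and also at most $1.5$ times the FDR.

For $0<\delta\le1$, let $\theta^\delta$ be obtained by replacing each nonzero $\theta_i$ by $(\theta_i^2+2\delta\mu)^{1/2}$. This increases each signal by at most $\delta$. The letter $C$ denotes absolute constants.

\section{Proposed multiple testing methodologies}

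\subsection{Arbitrary structures}

\subsubsection{Data-adaptive procedure}

We encode structure by a function $w\ge0$ on the subsets of $[N]$. Large values mark sets that are plausible as collections of signals.

\begin{cond}\label{c1}
$w(\emptyset)=1$, and $\sum_{i\notin B}w(B\cup\{i\})\le(|B|+1)\,w(B)$ for every $B\subseteq[N]$.
\end{cond}

We call such a function a \emph{set weight}. Every probability distribution $\pi$ on subsets of $[N]$ gives one, namely
\begin{equation}\label{e:wpi}
w_\pi(B)=\sum_{D\supseteq B}\pi(D)\Big/\binom{|D|}{|B|}\ \ge\ \pi(B).
\end{equation}
Condition \ref{c1} holds because $(d-k)/\binom d{k+1}=(k+1)/\binom dk$ for $d>k$.

Define
\[
\ell(p)=3+\log(1/p),\qquad \psi(p)=\frac{3}{p\,\ell(p)^2},\qquad \phi(p)=\frac1{p\,\ell(p)^3}.
\]
The functions $\psi$ and $\phi$ decrease on $(0,1]$, with integrals $1$ and $1/18$. Write $\phi_B=\prod_{j\in B}\phi(P_j)$, and set
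\begin{equation}\label{e:omega}
Z=\sum_{B\subseteq[N]}w(B)\phi_B,\qquad
\omega_i=\frac1Z\sum_{B\not\ni i}\frac{w(B\cup\{i\})}{|B|+1}\,\phi_B .
\end{equation}
Thus $\omega_i$ is large when $i$ is a plausible addition to sets that the data support.

\begin{defn}[Set-weighted BH]
$R_w$ is the weighted BH procedure at nominal level $\alpha$ with the data-adaptive weights $\widehat W_i=\ell(P_i)^2/(3N\omega_i)$.
\end{defn}

\begin{thm}\label{t:fdr}
For every set weight $w$, the FDR of $R_w$ is at most $\alpha$ under Assumption \ref{a1}.
\end{thm}

A poor choice of $w$ can therefore cost power, but not validity.

\subsubsection{Comparison with oracle procedures}

For a set function $v\ge0$ with $v(\emptyset)=1$, define the score of a set $B\subseteq A$ and the family of near-maximizers of the score by
\[
\sigma_v(B)=\log v(B)+\sum_{i\in B}\log\frac1{P_i},\qquad
\mathcal M_v(\Delta)=\Big\{B\subseteq A:\ \sigma_v(B)\ge\sigma_v^*-\Delta\Big\},
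\]
where $\sigma_v^*=\max_{B\subseteq A}\sigma_v(B)$. Put $\Lambda=\sum_{i\in A}\log\ell(P_i)$ and $H=\sum_{i\in A}1/\ell(P_i)$.

\begin{thm}\label{t:score}
Let $n\ge s\ge1$ be integers.

(a) Under Assumption \ref{a1}, for every set weight $w$, with probability at least $1-2e^{-n}$,
\[
|R_w\cap A|\ \ge\ \min\big\{|B|:B\in\mathcal M_w(4n+3\Lambda)\big\}-3\sqrt{nH/\alpha}.
\]

(b) Let $A$, with $|A|=s$, and nonincreasing densities $(f_i)_{i\in A}$ have any joint law. Given these, let the p-values be independent, with density $f_i$ for $i\in A$ and uniform otherwise. Put $q(B)=\Pr(B\subseteq A)$. Then for every procedure $R$, with probability at least $1-3e^{-n}$, the set $R\cap A$ is contained in a member of
\[
\mathcal M_q\big(6n+2\Lambda+s\log(1+|R|/s)\big).
\]
\end{thm}

\begin{note}\rm
The score is the evidence for a set of signals minus the cost of locating it. Part (b) says that no procedure finds more than a near-maximizer, even if it knows the whole model. Part (a) says that $R_w$ finds almost as many signals as some near-maximizer contains. For uniformly located signals, $(s/eN)^{|B|}\le q(B)\le(s/N)^{|B|}$. The signals with $P_i\le s/N$ then form a near-maximizer, in agreement with \cite{ACR}.
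\end{note}

\begin{thm}\label{t:oracle}
Under Assumption \ref{a2}, let $\Pi$ be any distribution on $\Theta_s$ and put $q(B)=\Pi(B\subseteq A)$. Let $w$ be a set weight such that, for some $c\ge0$,
\begin{equation}\label{e:dom}
q(B)\le e^{cs}\,w(B)\quad\text{for all }B.
\end{equation}
Then, for every procedure $R$ and every $0<\delta\le1$,
\[
\int\Pow_{\theta^\delta}(R_w)\,d\Pi(\theta)\ \ge\ \int\Pow^\circ_\theta(R)\,d\Pi(\theta)-\frac{C(c+\log\bar\mu)}{\delta\mu\sqrt\alpha}.
\]
\end{thm}

The error term involves neither $N$ nor $s$, and \eqref{e:dom} tolerates a factor exponential in the number of signals. By a minimax argument, the averaging over $\Pi$ can be removed. This answers the first question.

\begin{thm}[Complete class]\label{t:complete}
Under Assumption \ref{a2}, let $R$ be any procedure and $0<\delta\le1$. There is a procedure $\widetilde R$, which picks one of finitely many set weights $w$ at random, independently of the data, and applies $R_w$, such that
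\[
\Pow_{\theta^\delta}(\widetilde R)\ \ge\ \Pow^\circ_\theta(R)-\frac{C\log\bar\mu}{\delta\mu\sqrt\alpha}\qquad\text{for all }\theta\in\Theta .
\]
\end{thm}

The procedure $\widetilde R$ has level $\alpha$, whether or not $R$ does. If $\alpha$ is fixed and $\mu$ and $\bar\mu$ are of order $\sqrt{\log N}$, the choice $\delta=(\log N)^{-1/4}$ makes both the increase of the signals and the loss of power vanish.

\subsection{Hierarchical classification}

A \emph{balanced hierarchy} with $L$ levels is a rooted tree in which each node at level $l-1$ has $m_l\ge2$ children, for $l=1,\dots,L$. Its leaves are the hypotheses and its internal nodes are the groups. Let $\Gamma$ be the group of relabellings, that is, of permutations of the leaves induced by automorphisms of the tree.

For a set $B$ and an internal node $v$ that meets $B$, let $m_v$ be the number of children of $v$ and $d_v$ the number of those that meet $B$.

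\begin{defn}[Hierarchical set-weighted BH]
$R_{\rm hier}$ is the procedure $R_w$ with
\begin{equation}\label{e:hier}
w(B)=\prod_{\text{internal }v\text{ meeting }B}\frac{(d_v-1)!}{L^{d_v-1}\,m_v^{d_v}}.
\end{equation}
\end{defn}

\begin{lemma}\label{l:hier}
The function \eqref{e:hier} is a $\Gamma$-invariant set weight. It satisfies $w(B)\ge(2eL)^{-|B|}/|\Gamma B|$, where $\Gamma B$ is the orbit of $B$. The $\omega_i$ can be computed in a number of arithmetic operations polynomial in $N$.
\end{lemma}

\begin{thm}\label{t:hier}
$R_{\rm hier}$ has level $\alpha$. Under Assumption \ref{a2}, for every $\theta\in\Theta$, every $0<\delta\le1$, and every procedure $R$, which may be designed with knowledge of $\theta$,
\[
\Pow_{\theta^\delta}(R_{\rm hier})\ \ge\ \frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\Pow^\circ_{\gamma\theta}(R)-\frac{C\log(L\bar\mu)}{\delta\mu\sqrt\alpha}.
\]
\end{thm}

\begin{note}\rm
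If $R$ does not depend on how the groups and their members are labelled, the average equals $\Pow^\circ_\theta(R)$. The comparison is then made at the single vector $\theta$. Nothing is assumed about the number of signals or their arrangement, and the groups may be too small for their null proportions to be estimated. Since $L\le\log_2N$, for fixed $\alpha$ and signals of order $\sqrt{\log N}$ the error is $O\{\log\log N/(\delta\sqrt{\log N})\}$ at every depth.
\end{note}

\subsection{Simultaneous multi-way and generalized classification}

To measure losses that do not vanish, we summarize a power curve by the area above it. Under Assumption \ref{a2}, let $\theta(A,r)$ equal $\sqrt{2r\log N}$ on $A$ and $0$ elsewhere, and put
\[
\Cost(R,A)=\int_0^1\big\{1-\Pow_{\theta(A,r)}(R)\big\}\,dr .
\]
If the power jumps from $0$ to $1$ at some $r\in[0,1]$, the cost is that value of $r$.

\begin{thm}[Kraft inequality]\label{t:kraft}
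Let $N\to\infty$ and $\alpha\to0$ with $\alpha\ge(\log N)^{-1/2}$. The following hold uniformly in $1\le s\le N$ and in $R$, $w$ and $A$.

(a) Every level $\alpha$ procedure satisfies
\[
\sum_{|A|=s}N^{-s\,\Cost(R,A)}\le N^{s\cdot o(1)}.
\]

(b) For every set weight $w$ and every $A$ of size $s$,
\[
\Cost(R_w,A)\le\frac{\log\{1/w(A)\}}{s\log N}+o(1).
\]
\end{thm}

Part (b) is the converse of (a). If numbers $x(A)$ satisfy $\sum_{|A|=s}N^{-sx(A)}\le1$, choose $\pi(A)\ge N^{-sx(A)}$ in \eqref{e:wpi}. The resulting procedure has cost at most $x(A)+o(1)$ at every $A$.

Now let $\Gamma$ be any group of permutations of $[N]$, such as the symmetries of a classification with nested, crossed or overlapping groups. The cost to an oracle that knows the signal pattern up to relabelling, and the price of not knowing it, are
\[
\Cost^*(A)=\inf_R\max_{\gamma\in\Gamma}\Cost(R,\gamma A),\qquad
\Price_\Gamma(s)=\inf_R\max_{|A|=s}\big\{\Cost(R,A)-\Cost^*(A)\big\}.
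\]
Both infima are over level $\alpha$ procedures.

In a \emph{balanced generalized classification}, $[N]=\mathcal L_1\times\dots\times\mathcal L_S$, where $\mathcal L_t$ is the set of leaves of a balanced hierarchy with at most $L$ levels. Here $\Gamma$ is the product of the $S$ relabelling groups. The case $S=1$ is hierarchical classification, and $L=1$ is simultaneous $S$-way classification.

\begin{thm}\label{t:price}
Let $N$ and $\alpha$ be as in Theorem \ref{t:kraft}.

(a) Let $\nu_\Gamma(s)$ be the number of orbits of $\Gamma$ on sets of size $s$. Uniformly in $\Gamma$, $s$ and $A$ with $|A|=s$,
\[
\Cost^*(A)=\frac{\log|\Gamma A|}{s\log N}+o(1),\qquad
\Price_\Gamma(s)=\frac{\log\nu_\Gamma(s)}{s\log N}+o(1).
\]
One set-weighted BH procedure attains this price, up to $o(1)$, for all $s$.

(b) In a balanced generalized classification with $S$ and $L$ fixed, let $|\mathcal L_t|=N^{a_t+o(1)}$ with $a_t>0$, and $s=N^{\tau+o(1)}$ with $0<\tau<1$. Then
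\[
\Price_\Gamma(s)\ \longrightarrow\ \sum_{t=1}^S\min(\tau,a_t)-\tau .
\]
The limit is zero if $S=1$ and positive if $S\ge2$.
\end{thm}

The price is a worst case over all patterns. It need not be paid when the signals are driven by group effects taking few values, as in the mechanism that places the signals in the simulations of \cite{NS}. This remains true for unbalanced and overlapping groups.

To state this, consider $M$ arbitrary nonempty groups, divided into $d$ layers, with each hypothesis in at most $b\ge1$ groups. Give each group a type in $\{1,\dots,K\}$. The \emph{profile} of a hypothesis is the multiset of (layer, type) pairs of its groups. There are at most $Q=(dK+1)^b$ profiles. We say that the law of $A$ \emph{has $K$ types} if it is generated in two steps. First the types are drawn from a law invariant under permutations of groups within layers. Then $A$ is drawn from a conditional law invariant under permutations of hypotheses with the same profile.

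\begin{lemma}\label{l:types}
There is a set weight, depending only on the groups and layers, with the following property. For every $K$, every law with $K$ types, and every $s\ge1$ with $\Pr(|A|=s)\ge N^{-2}$, the law of $A$ given $|A|=s$ satisfies \eqref{e:dom} with $c=1+5Q\log(bN+1)/s$.
\end{lemma}

By Theorem \ref{t:oracle}, one procedure therefore matches the oracles of all these models with $s\ge Q\log(bN+1)$.

\section{Examples}

\textbf{The gain from depth.} Fix $L$, let every internal node have $m\to\infty$ children, and let each group containing signals have exactly two children that do. Then $s=2^L$, $|\Gamma A|=\binom m2^{s-1}$, and \eqref{e:hier} gives $w(A)=(Lm^2)^{-(s-1)}$. By Theorems \ref{t:kraft} and \ref{t:price}, the costs of the oracle and of $R_{\rm hier}$ both tend to $2(1-2^{-L})/L$. A level $\alpha$ procedure that treats all hypotheses symmetrically has cost tending to $1$, by Theorem \ref{t:kraft}(a). Ten levels thus reduce the cost about fivefold, although the null proportion of every group tends to one.

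\textbf{Nesting against crossing.} Arrange $N=m^2$ hypotheses in a square, with $N^{\tau}$ signals. If only the rows are meaningful, the price tends to $0$. If the columns are meaningful too, the oracle knows more, and the price tends to $\min(\tau,1-\tau)$. For $\tau\ge1/2$ this equals $1-\tau$, which is the entire optimal cost of the unclassified problem.

\section{Conclusion}

For independent normal tests with large signals, weighted BH procedures lose asymptotically nothing against arbitrary procedures, once the weights are derived from set weights. Whether one choice of weights can serve all signal patterns depends on how many patterns the classification distinguishes. A hierarchy distinguishes at most $L^{s-1}$, which is harmless, while crossed classifications distinguish far more.

The results have limits. They require independent null p-values, so they do not cover the positive dependence allowed for the oracle procedures of \cite{NS}. The power bounds are informative only for large signals. The factor $\ell(P_i)^2/3$ can make $R_w$ less powerful than BH in problems of moderate size, and we have not tuned it or studied it numerically. Outside the hierarchical case we give no efficient way to evaluate \eqref{e:omega}.

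\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{t:fdr}}

Condition \ref{c1} gives $\sum_i\omega_i\le1$. The weighted p-value of $i$ is $1/\{N\psi(P_i)\omega_i\}$. So $i\in R_w$ implies $1/|R_w|\le\alpha\psi(P_i)\omega_i$, and
\[
\mathrm{FDR}\le\alpha\sum_{i\notin A}E[\psi(P_i)\omega_i].
\]
Fix $i\notin A$ and condition on the other p-values. In \eqref{e:omega} only $Z$ involves $P_i$, so $\omega_i$ is nondecreasing in $P_i$. Since $\psi$ is decreasing with integral one, Chebyshev's association inequality gives $E[\psi(P_i)\omega_i]\le E[\omega_i]$. Summing over $i$ completes the proof.

\subsection{Proof of Theorem \ref{t:score}(a)}

Fix a set $D$, and let $b_j$ be the sum of $w(D\cup J)$ over the sets $J$ of size $j$ disjoint from $D$. Condition \ref{c1} gives $(j+1)b_{j+1}\le(|D|+j+1)b_j$. Hence
\begin{equation}\label{e:ext}
\sum_{J\cap D=\emptyset,\ |J|=j}w(D\cup J)\le\binom{|D|+j}{j}w(D).
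\end{equation}
In particular $\sum_{|B|=j}w(B)\le1$, and supersets of a set of weight zero have weight zero.

Condition on the non-null p-values. Let $\rho(B)=w(B)\phi_B/Z$, a random probability distribution on sets, and write $\mathcal M=\mathcal M_w(4n+3\Lambda)$.

\emph{Step 1: under $\rho$, the set $B\cap A$ is usually a near-maximizer.} Let
\[
Y=\sum_{B:\,w(B)>0}\frac{w(B)}{w(B\cap A)}\,\phi_{B\setminus A}.
\]
By \eqref{e:ext},
\[
EY\le\sum_{D\subseteq A}\sum_{j\ge0}\binom{|D|+j}j18^{-j}=\sum_{D\subseteq A}(18/17)^{|D|+1}\le2^n(18/17)^{2n}\le e^n .
\]
So $Y\le e^{2n}$ with probability at least $1-e^{-n}$. For $D\subseteq A$ we have $e^{\sigma_w(D)-3\Lambda}\le w(D)\phi_D\le e^{\sigma_w(D)}$, and hence $Z\ge e^{\sigma_w^*-3\Lambda}$. When $Y\le e^{2n}$ it follows that
\[
\rho(B\cap A\notin\mathcal M)\le Ye^{\sigma_w^*-4n-3\Lambda}/Z\le e^{-2n}<1/4 .
\]

\emph{Step 2: under $\rho$, the set $B$ usually contains few nulls.} Using $Z\ge\sum_{D\subseteq A}w(D)\phi_D$ and \eqref{e:ext},
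\[
E\,\rho(|B\setminus A|>n)\le\sum_{j>n}\binom{n+j}j18^{-j}\le2^n\sum_{j>n}9^{-j}=\tfrac18(2/9)^n .
\]
So $\rho(|B\setminus A|>n)\le1/4$ with probability at least $1-e^{-n}$.

\emph{Step 3: rejections.} On the two events above, the family $\mathcal B=\{B:B\cap A\in\mathcal M,\ |B|\le2n\}$ has $\rho(\mathcal B)\ge1/2$. Let $x_i=\rho(i\in B\mid\mathcal B)$ and $k=\min_{B\in\mathcal M}|B|$. Then $\sum_{i\in A}x_i\ge k$. Since $\psi=3\ell\phi$,
\[
\psi(P_i)\omega_i=3\ell(P_i)\sum_{B\ni i}\frac{\rho(B)}{|B|}\ge\frac{3\ell(P_i)x_i}{4n}.
\]
Put $y=\sqrt{nH/\alpha}$ and $J=\{i\in A:\psi(P_i)\omega_i\ge1/(\alpha y)\}$. For $i\in A\setminus J$ we have $x_i\le4n/\{3\alpha y\ell(P_i)\}$, so $k\le|J|+4y/3$.

If $|J|\ge y$, every member of $J$ has weighted p-value at most $\alpha|J|/N$, so all of $J$ is rejected. In either case $|R_w\cap A|\ge|J|-y\ge k-3y$.

\subsection{Proof of Theorem \ref{t:score}(b)}

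For a fixed set $D$ let $g_D(p)=E[\one\{D\subseteq A\}\prod_{i\in A}f_i(p_i)]$. Then $g=g_\emptyset$ is the density of $P=(P_1,\dots,P_N)$, and $\Pr(D\subseteq A\mid P)=g_D(P)/g(P)$. Each of the three numbered inequalities below fails with probability at most $e^{-n}$.

\emph{Step 1: the true discoveries are not very unlikely a posteriori.} The set $R$ has at most $T=e^n(1+|R|/s)^s$ subsets of size at most $s$. Condition on $P$ and on the randomization of $R$. By a union bound, the probability that $A$ contains one of these subsets whose posterior probability is below $e^{-n}/T$ is at most $e^{-n}$. Outside this event,
\begin{equation}\label{e:b1}
g_{R\cap A}(P)\ge e^{-2n}(1+|R|/s)^{-s}\,g(P).
\end{equation}

\emph{Step 2: a lower bound on $g$.} Since $\sum_Bq(B)=2^s$, the function
\[
G(p)=2^{-s}\sum_Bq(B)\prod_{i\in B}\psi(p_i)
\]
is a probability density. Hence $E[G(P)/g(P)]\le1$. By Markov's inequality, and keeping one term of $G$,
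\begin{equation}\label{e:b2}
g(P)\ge e^{-n}G(P)\ge(2e)^{-n}e^{\sigma_q^*-2\Lambda}.
\end{equation}

\emph{Step 3: an upper bound on $g_D$.} For a possible value $A_0$ of $A$ and $B\subseteq A_0$, put
\[
h_{A_0,B}(p)=E\Big[\one\{A\cap A_0=B\}\prod_{i\in A}f_i(p_i)\Big].
\]
A nonincreasing density satisfies $f_i(p)\le1/p$. The integral of $h_{A_0,B}$ over the coordinates outside $A_0$ is therefore at most $q(B)\prod_{i\in B}p_i^{-1}$.

Given $A=A_0$ and the p-values in $A_0$, those other coordinates are independent and uniform. So $\sum_{B\subseteq A}h_{A,B}(P)e^{-\sigma_q(B)}$ has expectation at most $2^s$, and exceeds $(2e)^n$ with probability at most $e^{-n}$. For $D\subseteq A$ we have $g_D=\sum_{D\subseteq B\subseteq A}h_{A,B}$. Hence
\begin{equation}\label{e:b3}
g_D(P)\le(2e)^n\max_{D\subseteq B\subseteq A}e^{\sigma_q(B)}\qquad\text{for all }D\subseteq A .
\end{equation}

Take $D=R\cap A$ and combine \eqref{e:b1}--\eqref{e:b3}. The claim follows because $2+2\log(2e)<6$.

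\subsection{Proof of Theorem \ref{t:oracle}}

We first record some normal estimates. Let $u(x)=-\log\{1-\Phi(x)\}$. For $x\ge0$, the usual tail bounds give $0\le u(x)-x^2/2\le C+\log(1+x)$. For $x<0$ we have $0\le u(x)\le\log2$. Let $X=t+\varepsilon$ with $t>0$ and $\varepsilon\sim N(0,1)$, and let $U=1-\Phi(X)$. Since $X<0$ implies $|X|\le|\varepsilon|$,
\begin{equation}\label{e:norm}
E\big|\log(1/U)-X^2/2\big|+E\log\ell(U)\le C\log(3+t),\qquad E\frac1{\ell(U)}\le\frac{10}{t^2}.
\end{equation}
The last bound uses $\Pr(X<t/2)\le4/t^2$, together with $\ell\ge3$ everywhere and $\ell(U)\ge t^2/8$ when $X\ge t/2$.

Draw $\theta$ from $\Pi$. With the same noise, form p-values $P$ from $\theta$ and $P'$ from $\theta^\delta$. Primes mark quantities computed from $P'$. Put
\[
\kappa=\delta\mu,\qquad n=s\lceil\log\mu\rceil,\qquad \eta_i=\log(P_i/P_i')-\kappa\quad(i\in A).
\]
We have $(\theta_i^\delta+\varepsilon_i)^2/2-(\theta_i+\varepsilon_i)^2/2=\kappa+(\theta_i^\delta-\theta_i)\varepsilon_i$. So \eqref{e:norm} gives $E[|\eta_i|\mid\theta]\le C\log\bar\mu$.

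By \eqref{e:ext},
\[
E\sum_{B\subseteq A}\frac{w(B)}{q(B)}\le\sum_{|B|\le s}w(B)\le s+1\le e^n .
\]
Together with \eqref{e:dom}, this shows that with probability at least $1-e^{-n}$,
\begin{equation}\label{e:wq}
-cs\le\log\{w(B)/q(B)\}\le2n\qquad\text{for all }B\subseteq A .
\end{equation}

Apply Theorem \ref{t:score}(b) to $R$ and $P$, and Theorem \ref{t:score}(a), given $\theta$, to $R_w$ and $P'$. Both conclusions and \eqref{e:wq} hold outside an event of probability at most $6e^{-n}\le6/\mu$. Suppose they hold and $|R|\le\mu s$. Then there are sets $B_1,B_2\subseteq A$ with
\begin{align*}
|R\cap A|&\le|B_1|, & \sigma_q(B_1)&\ge\sigma_q(B_2)-6n-2\Lambda-s\log(1+\mu),\\
|R'_w\cap A|&\ge|B_2|-3\sqrt{nH'/\alpha}, & \sigma'_w(B_2)&\ge\sigma'_w(B_1)-4n-3\Lambda' .
\end{align*}
For every $B\subseteq A$,
\[
\sigma'_w(B)=\sigma_q(B)+\kappa|B|+\log\frac{w(B)}{q(B)}+\sum_{i\in B}\eta_i .
\]
Adding the two score inequalities and using \eqref{e:wq} gives
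\[
\kappa(|B_1|-|B_2|)\le12n+cs+s\log(1+\mu)+2\Lambda+3\Lambda'+\sum_{i\in A}|\eta_i| .
\]
The right side is nonnegative, and by \eqref{e:norm} its expectation is at most $Cs(c+\log\bar\mu)$. Also $E\sqrt{nH'/\alpha}\le Cs\sqrt{\log\mu}/(\mu\sqrt\alpha)$. Therefore
\[
\int\big\{\Pow^\circ_\theta(R)-\Pow_{\theta^\delta}(R_w)\big\}\,d\Pi
\le\frac{C(c+\log\bar\mu)}{\delta\mu}+\frac{C\sqrt{\log\mu}}{\mu\sqrt\alpha}+\frac6\mu ,
\]
which implies the theorem.

\subsection{Proof of Theorem \ref{t:complete}}

The set $\Theta$ is a finite disjoint union of compact boxes. For each set weight $w$, the function $h_w(\theta)=\Pow_{\theta^\delta}(R_w)-\Pow^\circ_\theta(R)$ is continuous on $\Theta$.

Let $\Pi$ be a distribution on $\Theta$. For each $s$ with $\Pi(\Theta_s)>0$, let $\pi_s$ be the law of $A$ given $\Theta_s$. Let $\pi=\sum_s2^{-s}\pi_s$, with the remaining mass on $\emptyset$. By \eqref{e:wpi}, $\pi_s(B\subseteq A)\le4^sw_\pi(B)$ for every such $s$. Applying Theorem \ref{t:oracle} on each $\Theta_s$ gives $\int h_{w_\pi}\,d\Pi\ge-\epsilon$, where $\epsilon>0$ is its error term with $c=\log4$.

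Suppose the convex hull of the functions $h_w$ did not meet the open convex set of continuous functions $h$ with $\min_\Theta h>-2\epsilon$. By the Hahn--Banach theorem, a nonzero continuous linear functional would separate the two. It is bounded below on the second set, so it is positive, and after scaling it is a distribution $\Pi$ on $\Theta$. Then $\int h_w\,d\Pi\le-2\epsilon$ for all $w$, a contradiction. So some finite convex combination of the $h_w$ exceeds $-2\epsilon$ everywhere. Its coefficients define $\widetilde R$.

\subsection{Proofs of Lemma \ref{l:hier} and Theorem \ref{t:hier}}

Invariance is clear. Also $w(\{i\})=1/N$, which gives Condition \ref{c1} at $B=\emptyset$.

Let $B\neq\emptyset$ and $i\notin B$, and let $v$ be the smallest group that contains $i$ and meets $B$. Adding $i$ multiplies $w$ by $d_v/(Lm_v)$, and by $1/m_u$ for each internal node $u$ strictly between $v$ and $i$. Summed over all $i$ with the same $v$, these ratios give $(m_v-d_v)d_v/(Lm_v)\le d_v/L$. On each of the $L$ levels of internal nodes, the $d_v$ sum to at most $|B|$. This proves Condition \ref{c1}.

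For the lower bound, work down from the root, and move the $d_v$ occupied children of each $v$ to any $d_v$ positions, keeping their order. Different choices give different members of $\Gamma B$. Hence
\[
|\Gamma B|\ge\prod_v\binom{m_v}{d_v}\ge\prod_v(m_v/d_v)^{d_v}.
\]
From $d!\ge d^de^{1-d}$ and $d\le2^{d-1}$ we get $(d-1)!\ge d^d(2e)^{1-d}$. Since $\sum_v(d_v-1)=|B|-1$ for nonempty $B$, the bound follows.

For the computation, put $F_i(z)=\phi(P_i)z$ at the leaves and
\[
F_v(z)=\sum_{d=1}^{m_v}\frac{(d-1)!}{L^{d-1}m_v^d}\;e_d\big(F_u(z):u\text{ a child of }v\big),
\]
where $e_d$ is the elementary symmetric polynomial of degree $d$. All these polynomials have degree at most $N$, so the recursion takes polynomially many operations. At the root it gives $F(z)=\sum_{B\ne\emptyset}w(B)\phi_Bz^{|B|}$. Then $Z=1+F(1)$, and $Z\phi(P_i)\omega_i$ is the decrease in $\int_0^1F(z)\,dz/z$ when $\phi(P_i)$ is replaced by $0$. This proves the lemma.

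For the theorem, the level follows from Theorem \ref{t:fdr}. Let $\Pi$ be the law of $\gamma\theta$ for uniform $\gamma\in\Gamma$. Then $q$ is constant on orbits, so $q(B)|\Gamma B|\le\sum_Dq(D)=2^s$. Also $q(B)=0$ when $|B|>s$. By the lemma, \eqref{e:dom} holds with $c=\log(4eL)$. Apply Theorem \ref{t:oracle}, noting that $R_{\rm hier}$ has the same power at every $\gamma\theta^\delta$.

\subsection{Proof of Theorem \ref{t:kraft}}

Take $n=s\lceil\log\log N\rceil$ and fix $h\in(0,1)$. For $v=w$ or $v=q$, define
\[
F_v(r)=\max_{B\subseteq A}\Big\{\frac{r|B|}s+\frac{\log v(B)}{s\log N}\Big\}.
\]
Since $v\le1=v(\emptyset)$, this function vanishes for $r\le0$. It is nondecreasing and 1-Lipschitz.

Under $\theta(A,r)$, put $\Delta=8n+3\Lambda$ and
\[
\zeta=\frac{\Delta+2\sum_{i\in A}|\log(1/P_i)-r\log N|}{s\log N}.
\]
By \eqref{e:norm}, $E\zeta\le C/\sqrt{\log N}$ for all $r\in(0,1]$. Every $B\in\mathcal M_v(\Delta)$ attains the maximum defining $F_v(r)$ to within $\zeta$. Using the same $B$ at $r-h$ and at $r+h$ gives
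\begin{equation}\label{e:slope}
\frac{F_v(r)-F_v(r-h)-\zeta}h\le\frac{|B|}s\le\frac{F_v(r+h)-F_v(r)+\zeta}h .
\end{equation}

\emph{Part (b).} By Theorem \ref{t:score}(a), \eqref{e:norm} and \eqref{e:slope},
\[
\Pow_{\theta(A,r)}(R_w)\ge\frac{F_w(r)-F_w(r-h)}h-\frac{C}{h\sqrt{\log N}}-C\sqrt{\frac{\log\log N}{r\alpha\log N}}-2e^{-n}.
\]
Integrate over $r\in(0,1]$. The last three terms contribute $o(1)$. The first contributes at least
\[
F_w(1)-h\ge1+\frac{\log w(A)}{s\log N}-h .
\]
Since $h$ is arbitrary, (b) follows.

\emph{Part (a).} Let $T$ be the sum in the statement. Draw $A$ from $\pi(A)=N^{-s\,\Cost(R,A)}/T$, and let $q(B)=\pi(B\subseteq A)$. Since $R$ has level $\alpha$, we have $\Pr(|R|>2s)\le2\alpha$. When $|R|\le2s$, the tolerance in Theorem \ref{t:score}(b) is at most $\Delta$. So that theorem and \eqref{e:slope} give
\[
E_\pi\Pow_{\theta(A,r)}(R)\le E_\pi\frac{F_q(r+h)-F_q(r)}h+\frac C{h\sqrt{\log N}}+2\alpha+3e^{-n}.
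\]
Integrating over $r$,
\begin{equation}\label{e:area}
1-E_\pi\Cost(R,A)\le E_\pi F_q(1)+h+o(1).
\end{equation}
A set $B$ has at most $N^{s-|B|}$ supersets of size $s$. Hence
\[
E_\pi\frac{N^{sF_q(1)}}{\pi(A)}\le\sum_{|A|=s}\ \sum_{B\subseteq A}q(B)N^{|B|}\le N^s\sum_Bq(B)=(2N)^s .
\]
By Jensen's inequality and the definition of $\pi$,
\[
E_\pi F_q(1)+E_\pi\Cost(R,A)+\frac{\log T}{s\log N}\le1+\frac{\log2}{\log N}.
\]
With \eqref{e:area}, this gives $\log T/(s\log N)\le h+o(1)$. Since $h$ is arbitrary, (a) follows.

\subsection{Proof of Theorem \ref{t:price}}

\emph{Part (a).} Restricting the sum in Theorem \ref{t:kraft}(a) to the orbit of $A$ gives the lower bound on $\Cost^*(A)$. Theorem \ref{t:kraft}(b), with $w=w_\pi$ and $\pi$ uniform on that orbit, gives the upper bound.

Suppose a level $\alpha$ procedure has $\Cost(R,A)\le\Cost^*(A)+x$ for all $A$ of size $s$. Then
\[
N^{s\cdot o(1)}\ge\sum_{|A|=s}N^{-s\,\Cost(R,A)}\ge N^{-s\{x+o(1)\}}\sum_{|A|=s}\frac1{|\Gamma A|}=N^{-s\{x+o(1)\}}\,\nu_\Gamma(s).
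\]
This is the lower bound on the price. For the upper bound, take $\pi(A)=2^{-|A|}/\{\nu_\Gamma(|A|)\,|\Gamma A|\}$ for $A\ne\emptyset$, with the remaining mass on $\emptyset$, and apply Theorem \ref{t:kraft}(b) to $w_\pi$.

\emph{Part (b).} Write $\lambda=\sum_t\min(\tau,a_t)-\tau$, and note that $\sum_ta_t=1$. If $S=1$, then $\lambda=0$. Let $S\ge2$. If every $a_t\le\tau$, then $\lambda=1-\tau>0$. Otherwise one term of the sum equals $\tau$ and the others are positive, so again $\lambda>0$. It remains to show that $\nu_\Gamma(s)=N^{s\{\lambda+o(1)\}}$.

In one hierarchy, list a set of $k$ leaves from left to right, and record the level at which each consecutive pair separates. The record determines the set up to relabelling. So there are at most $L^{k-1}$ orbits of sets of size $k$, and at most $sL^s$ orbits of nonempty sets of size at most $s$.

Fix a representative of each such orbit in each hierarchy. Any $A$ of size $s$ can be relabelled so that its $S$ projections are representatives, and it is then a subset of their product. Hence
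\[
\nu_\Gamma(s)\le(sL^s)^S\Big\{\frac es\prod_t\min(s,|\mathcal L_t|)\Big\}^s=N^{s\{\lambda+o(1)\}} .
\]

For the reverse bound we may assume $\lambda>0$. Fix sets $J_t\subseteq\mathcal L_t$ of size $k_t=\min(|\mathcal L_t|,\lfloor s/\log s\rfloor)$, and let $J=\prod_tJ_t$. Then $|J|/s=N^{\lambda+o(1)}$, and for large $N$ the set $J$ has at least $(|J|/s)^s$ subsets of size $s$.

Suppose $A$ and $\gamma A$ both lie in $J$. Then $\gamma A$ is determined by $S$ maps, the $t$th sending the $t$th projection of $A$ into $J_t$. So an orbit contains at most $\prod_tk_t^{k_t}\le e^{Ss}$ subsets of $J$. Therefore $\nu_\Gamma(s)\ge(|J|/s)^se^{-Ss}=N^{s\{\lambda+o(1)\}}$.

\subsection{Proof of Lemma \ref{l:types}}

Define a law $\pi_K$ of $A$ as follows. In each layer, choose the vector of type counts uniformly, and then the assignment of types uniformly given the counts. In each profile, choose the number of signals uniformly, and then their positions uniformly.

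Under any law with $K$ types, the assignment of types is also uniform given the type counts, and the positions of the signals are uniform given the types and the numbers of signals. Hence, for every set $A_0$,
\[
\Pr(A=A_0)\le(M+1)^{dK}(N+1)^Q\,\pi_K(A_0).
\]
Put $\pi=\sum_{K\ge1}2^{-K}\pi_K$. Since $M\le bN$, $dK\le Q$ and $\Pr(|A|=s)\ge N^{-2}$,
\[
\Pr(A=A_0\mid|A|=s)\le(bN+1)^{5Q}\,\pi(A_0).
\]
Summing over the sets $A_0\supseteq B$ of size $s$ and using \eqref{e:wpi} gives $q(B)\le2^s(bN+1)^{5Q}w_\pi(B)$, as required.

\end{document}
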